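# Statistical guarantees for short-run contrastive divergence: minimax rates and a sharp threshold on the chain length

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonparametric estimation of an energy-based model by contrastive divergence (CD), when each Markov chain starts at a data point and stops after a Langevin time $\eta$ that may tend to zero. For Fourier features on the $d$-dimensional torus, we identify the leading terms of the Kullback–Leibler risk of one-pass averaged CD. The lack of mixing costs only a constant factor in the approximation error, and the variance is governed by the sum of the relaxation times of the features.

For log-densities of Sobolev smoothness $s>d/2+1$, CD attains the minimax rate $n^{-2s/(2s+d)}$ once $\eta$ reaches the order $n^{-1/(2s+1)}$ for $d=1$, $n^{-1/(s+1)}\log n$ for $d=2$, and $n^{-2/(2s+d)}$ for $d\ge3$. A matching lower bound for the same estimator shows that these orders are sharp. The results cover the Langevin diffusion, a single Metropolis-adjusted Langevin step, and any number of lazy such steps.

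## 1 Introduction

An energy-based model describes a density $p_u\propto e^{u}$ without specifying its normalizing constant. Such models are flexible, but their likelihood gradient contains an expectation under the model, which usually requires a long Markov chain. Contrastive divergence [Hin02] avoids this cost by starting the chain at an observation and stopping it almost at once. For a linear model $u_\theta=\langle\theta,F\rangle$, the update is

$$\theta\leftarrow\theta+a\,\{F(X)-F(Y)\},\qquad Y\sim P_{u_\theta}(X,\cdot),\tag{1}$$

where $X$ is an observation and $P_u$ is a short run of a sampler for $p_u$.

The published rates for this algorithm concern long runs. Jiang, Wu, Jin and Wong [JWJW18] and Glaser, Huang and Gretton [GHG24] treat a fixed, correctly specified exponential family. Both run the chain until the bias of the update is smaller than the curvature of the log-likelihood. The near-efficiency theorem of [GHG24] needs a number of steps that grows like $\log n$.

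A flexible model is used differently. It only approximates the truth, it grows with the sample size, and a few local moves leave its large-scale features far from equilibrium. Writing $\eta$ for the Langevin time of one run, we ask two questions.

1. As $\eta\to0$, the spectral gap of $P_u$ vanishes, and an argument based on contraction divides the approximation error by that gap. Can CD still estimate a smooth density at the optimal rate?
2. If so, how short can the runs be?

We answer both for Fourier features on the torus.

- We prove a two-sided expansion of the risk for misspecified models of growing dimension (Theorem 1). Its constants depend neither on $\eta$ nor on the number of steps into which a run is divided.
- For Sobolev smoothness $s>d/2+1$ and frequencies up to $N$, we show under a sample size condition that the worst-case risk has exact order
$$N^{-2s}+\frac{N^d}{n}+\frac{g_d(N)}{n\eta},\qquad g_d(N):=\begin{cases}1&d=1,\\ 1+\log N&d=2,\\ N^{d-2}&d\ge3.\end{cases}\tag{2}$$
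This gives the threshold for minimax optimality (Corollary 1). The required run time *decreases* polynomially in $n$. To our knowledge, no minimax nonparametric rate was previously known for CD with short runs.

Section 2 introduces the model and the samplers, and Section 3 states the results. The main proofs are in Section 4, and Section 5 discusses limitations. The appendices treat the examples.

**Notations:** Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$, and the term "mean zero", refer to Lebesgue measure. We write $|\cdot|$ for the Euclidean norm, $\hat f_k$ for Fourier coefficients, and $\Pi_N$ for the projection onto frequencies $|k|\le N$. Translations are denoted by $\tau_yf=f(\cdot+y)$, and the Loewner order by $\preceq$. Unless stated otherwise, $c$, $C$ and the constants in $\asymp$ and $O(\cdot)$ depend only on $d$ and on the bounds $B$ and $L$ introduced below.

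### 1.1 Additional related works

**Contrastive divergence:** The mean CD update is in general not a gradient [ST10], and its fixed points can differ from the maximum likelihood estimate [Mac01, CH05]. For an infinitesimal Langevin step, the mean update reduces to score matching [Hyv07]. That limit ignores the simulation noise, which produces the last term of (2).

**Nonparametric exponential families:** Rates for maximum likelihood over growing exponential families go back to [BS91]. Among methods that avoid normalization, score matching has been analyzed for kernel families [SFG+17], and its efficiency has been related to isoperimetry [KHR23].

**Projected fixed points:** Dirichlet forms appear in the analysis of temporal-difference learning in [Oll18]. For elliptic diffusions, Mou and Zhu [MZ24] and Mou [Mou25] replace contraction by coercivity in a Sobolev norm and obtain bounds uniform in the time step. We use this technique, together with the Fourier trace calculation of [Mou25], which has the three regimes of $g_d$. Two further difficulties arise here. The kernel depends on the parameter being learned, and the loss is not the norm in which the update is coercive. Section 3.4 addresses both.

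## 2 Preliminaries

For $u\in C^1(\mathbb T^d)$, let $p_u=e^u/\int e^u$. We observe independent samples $X_1,\dots,X_n$ from $p=p_{u^*}$, where $u^*\in C^1$ has mean zero and satisfies

$$\|u^*\|_\infty+\|\nabla u^*\|_\infty\le B$$

for a known $B$.

Taylor's formula for the log-partition function gives $\mathrm{KL}(p\|p_{u^*-g})=\int_0^1(1-t)\mathrm{Var}_{p_{u^*-tg}}(g)\,dt$. Hence

$$\tfrac12e^{-2\|g\|_\infty}\mathrm{Var}_p(g)\le \mathrm{KL}(p\|p_{u^*-g})\le\tfrac12e^{2\|g\|_\infty}\mathrm{Var}_p(g).\tag{3}$$

Since $e^{-2B}\le p\le e^{2B}$, we also have $\mathrm{Var}_p(g)\asymp\|g\|_2^2$ for mean-zero $g$.

### 2.1 Norms and function approximation

Fix $\eta\in(0,1]$ and define

$$\lambda_k=\min\{1,\eta|k|^2\},\qquad [f]^2=\sum_{k\ne0}\lambda_k|\hat f_k|^2,\qquad \|u\|_\eta=\|u\|_\infty+\sqrt\eta\,\|\nabla u\|_\infty.$$

We call $[\cdot]$ the energy norm. For mean-zero $f$ it satisfies $\sqrt\eta\,\|f\|_2\le[f]\le\|f\|_2$.

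Let $(\varphi_k)_{k\neq0}$ be the real Fourier basis, which assigns $\sqrt2\cos(2\pi k\cdot x)$ and $\sqrt2\sin(2\pi k\cdot x)$ to each pair $\pm k$. For an integer $N\ge1$, we use the $m\asymp N^d$ features

$$F=(\lambda_k^{-1/2}\varphi_k)_{0<|k|\le N},\qquad u_\theta=\langle\theta,F\rangle,\qquad p_\theta=p_{u_\theta}.$$

The scaling acts as a fixed diagonal preconditioner. Define the effective dimension

$$K:=\sum_{0<|k|\le N}\lambda_k^{-1}\asymp N^d+\frac{g_d(N)}\eta.\tag{4}$$

The equivalence follows by summing $\lambda_k^{-1}\asymp1+(\eta|k|^2)^{-1}$. Note that $K\ge 2/\eta$. Pairing sines with cosines and applying Cauchy–Schwarz gives

$$[u_\theta]=|\theta|,\qquad |F(x)|^2=K,\qquad \|u_\theta\|_\eta\le D|\theta|,\quad\text{where } D:=2\pi(1+\sqrt\eta N)\sqrt K.\tag{5}$$

Let $\mathcal U=\{u\in C^1:\|u\|_\eta\le B+2\}$ and $\Theta=\{\theta:u_\theta\in\mathcal U\}$. The set $\Theta$ is closed and convex, and $|\theta|\le B+2$ on it.

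### 2.2 Samplers

A Metropolis-adjusted Langevin (MALA) step of size $h$ [RT96] draws a displacement $w\in\mathbb R^d$ from the density $q_u(x,\cdot)$ of $\mathcal N(h\nabla u(x),2hI)$. It moves from $x$ to $x+w$ modulo $\mathbb Z^d$ with probability

$$\min\Big\{1,\frac{p_u(x+w)\,q_u(x+w,-w)}{p_u(x)\,q_u(x,w)}\Big\}.$$

A lazy step does this with probability $1/2$ and otherwise stays at $x$. We consider three choices of $P_u$:

- **(S1)** one MALA step of size $\eta$;
- **(S2)** $\nu$ lazy MALA steps of size $\eta/\nu$, for any $\nu\ge1$;
- **(S3)** the diffusion $dY_t=\nabla u(Y_t)\,dt+\sqrt2\,dW_t$, run for time $\eta$.

## 3 Main results

We analyze one pass of (1) with Polyak–Ruppert averaging [PJ92]. Set $a=(\log n)^3/n$, $n_0=\lceil n/\log n\rceil$ and $\theta_1=0$. For $t=1,\dots,n$, draw $Y_t\sim P_{u_{\theta_t}}(X_t,\cdot)$ and let

$$Z_t=F(X_t)-F(Y_t),\qquad\theta_{t+1}=\mathrm{Proj}_\Theta(\theta_t+aZ_t),\qquad\bar\theta=\frac1{n-2n_0}\sum_{t=2n_0+1}^n\theta_{t+1}.\tag{6}$$

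The projection is Euclidean, and the density estimate is $p_{\bar\theta}$.

### 3.1 Assumptions

We assume that $(P_u)_{u\in\mathcal U}$ is a measurable family of Markov kernels and that $P_u$ is reversible for $p_u$. Its Dirichlet form is

$$\mathcal E_u(f,g)=\langle f,(I-P_u)g\rangle_{L^2(p_u)}=\tfrac12\iint (f(x)-f(y))(g(x)-g(y))\,P_u(x,dy)\,p_u(x)\,dx.\tag{7}$$

The following conditions are required for all $u,u'\in\mathcal U$ and $f,g\in L^2$, with a constant $L\ge1$.

> **(Ell)** $\quad L^{-1}[f]^2\le\mathcal E_u(f,f)\le L[f]^2$.

> **(Lip)** $\quad|\mathcal E_u(f,g)-\mathcal E_{u'}(f,g)|\le L\|u-u'\|_\eta\,[f]\,[g]$.

> **(Eq)** $\quad\mathcal E_{\tau_yu}(\tau_yf,\tau_yg)=\mathcal E_u(f,g)$ for every $y$.

Condition (Ell) says that the chain moves a distance of order $\sqrt\eta$ in every direction. It forces the spectral gap to be of order $\eta$. By polarization, it suffices to check (Lip) for $f=g$.

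**Proposition 1.** *The samplers (S1)–(S3) satisfy these assumptions, with $L$ depending only on $d$ and $B$.*

The proof is in Appendix A.

### 3.2 Main statistical guarantees

Write $\mathcal E_*=\mathcal E_{u^*}$ and define

$$A=\big(\mathcal E_*(F_j,F_k)\big)_{j,k},\qquad H=\mathrm{Cov}_p(F),\qquad\theta^\dagger=\arg\min_{\theta\in\mathbb R^m}\mathcal E_*(u^*-u_\theta,u^*-u_\theta).$$

We measure the approximation error through

$$r=u^*-\Pi_Nu^*,\qquad\lambda_*=\min\{1,\eta N^2\},\qquad\Delta^2=[r]^2/\lambda_*.$$

For $|k|>N$ we have $1\le\lambda_k/\lambda_*\le|k|^2/N^2$. Therefore, for every $\eta$,

$$\|r\|_2\le\Delta\le N^{-1}\|\nabla r\|_2,\qquad\text{and}\qquad\Delta=\|r\|_2\ \text{ if }\ \eta N^2\ge1.\tag{8}$$

Finally, let $R=\Delta^2+K/n$.

**Theorem 1.** *Under the assumptions of Section 3.1, suppose that $n\ge n_1(d,B,L)$ and*

$$(\eta^{-1/2}+N)\sqrt{KR}+\eta^{-1/2}\|r\|_\eta\le(\log n)^{-5}.\tag{9}$$

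*Then the estimator (6) satisfies*

$$\Big|\,\mathbb E\,\mathrm{KL}(p\|p_{\bar\theta})-\frac12\mathrm{Var}_p(u^*-u_{\theta^\dagger})-\frac{\mathrm{Tr}(A^{-1}H)}n\,\Big|\le\frac{CR}{\log n}.\tag{10}$$

*The two leading terms obey*

$$c\|r\|_2^2\le\mathrm{Var}_p(u^*-u_{\theta^\dagger})\le C\Delta^2,\qquad\mathrm{Tr}(A^{-1}H)\asymp N^d+\frac{g_d(N)}\eta.\tag{11}$$

We prove the theorem in Section 4.3. Its terms can be read as follows.

- The first term is the bias. By (8) and (11), it has an upper bound that does not involve $\eta$.
- The trace is the sum of the eigenvalues of $A^{-1}H$, which are the relaxation times of the chain within the feature space. Only features of wavelength above $\sqrt\eta$ relax slowly. Bounding every eigenvalue by the largest would give $N^d/\eta$.
- Condition (9) keeps the iterates close enough to $u^*$ for the update to be linearized. We have not optimized its logarithmic factor.

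#### 3.2.1 Some special cases

**Runs that reach the finest wavelength:** Suppose that $\eta N^2\ge1$. By (3) and (8), $\min_{\theta\in\Theta}\mathrm{KL}(p\|p_\theta)\asymp\|r\|_2^2=\Delta^2$. Theorem 1 then gives the two-sided oracle inequality

$$\mathbb E\,\mathrm{KL}(p\|p_{\bar\theta})\asymp\min_{\theta\in\Theta}\mathrm{KL}(p\|p_\theta)+\frac{N^d}n+\frac{g_d(N)}{n\eta}.$$

The approximation factor stays bounded even when the spectral gap is as small as $N^{-2}$.

**Slowly mixing targets:** For (S3), let $0<\omega_1\le\omega_2\le\cdots$ be the nonzero eigenvalues of the negative Langevin generator of $p$. The Courant–Fischer principle gives

$$\mathrm{Tr}(A^{-1}H)\le\sum_{j=1}^m\frac1{1-e^{-\eta\omega_j}}\le m+\frac1\eta\sum_{j=1}^m\frac1{\omega_j}.$$

A metastable mode thus contributes $1/(n\eta\omega_1)$ to this bound on the leading variance, with no factor $m$.

### 3.3 Minimax rates over Sobolev balls

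Fix $s>d/2+1$ and $S>0$. Let $\mathcal W$ be the set of mean-zero functions with $\sum_k|k|^{2s}|\hat u_k|^2\le S^2$. This set is bounded in $C^1$, and we choose $B$ accordingly. Define

$$N_n=\lceil n^{1/(2s+d)}\rceil,\qquad\eta_n=\frac{g_d(N_n)}{N_n^d}\asymp\begin{cases}n^{-1/(2s+1)}&d=1,\\ n^{-1/(s+1)}\log n&d=2,\\ n^{-2/(2s+d)}&d\ge3.\end{cases}$$

Call the pair $(N,\eta)$ *admissible* if

$$(\eta^{-1}+N^2)\,K\,(N^{-2s}+K/n)\le(\log n)^{-11}.\tag{12}$$

**Corollary 1.** *Use any of the samplers (S1)–(S3). For all sufficiently large $n$, with constants depending only on $(d,s,S)$, the following hold.*

1. *For every admissible pair,*
$$\sup_{u^*\in\mathcal W}\mathbb E\,\mathrm{KL}(p\|p_{\bar\theta})\asymp N^{-2s}+\frac{N^d}n+\frac{g_d(N)}{n\eta}.$$
2. *For every $\eta\in[\eta_n,1]$, the pair $(N_n,\eta)$ is admissible, and the worst-case risk has order $n^{-2s/(2s+d)}$. This is the minimax rate over $\mathcal W$.*
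3. *Along any sequence of admissible pairs with $\eta/\eta_n\to0$, the ratio of the worst-case risk to $n^{-2s/(2s+d)}$ tends to infinity. Moreover, $(N_n,\eta)$ is admissible for all $\eta\in[n^{-\gamma}\eta_n,1]$, where $\gamma=\frac{2s-d-2}{4(2s+d)}$.*

The proof is in Appendix B. In particular, a single MALA step of size $\eta_n$ per observation is enough for minimax estimation. The last assertion shows that the admissible range extends polynomially below the threshold, so the loss of optimality occurs inside the range where the risk is known up to constants.

### 3.4 Technical highlight: stability and regularity of short runs

Two estimates make the results uniform in the sampler.

The first concerns a change of parameter, which perturbs every step of a run. Adding up the perturbations would lose a factor $\nu$. The next lemma shows that their relative effect on the Dirichlet form does not accumulate.

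**Lemma 1.** *Let $\langle\cdot,\cdot\rangle_1$ and $\langle\cdot,\cdot\rangle_2$ be two Hilbert inner products on one real vector space. For $i=1,2$, let $P_i$ be self-adjoint for $\langle\cdot,\cdot\rangle_i$ with spectrum in $[0,1]$, and put $\mathcal E_i^{\nu}(f,g)=\langle f,(I-P_i^\nu)g\rangle_i$. Suppose that, for all $f,g$,*

$$|\langle f,g\rangle_1-\langle f,g\rangle_2|\le\epsilon\,\langle f,f\rangle_1^{1/2}\langle g,g\rangle_2^{1/2},\qquad|\mathcal E_1^1(f,g)-\mathcal E_2^1(f,g)|\le\epsilon\,\mathcal E_1^1(f,f)^{1/2}\mathcal E_2^1(g,g)^{1/2}.$$

*Then, for every $\nu\ge1$ and every $f$,*

$$|\mathcal E_1^\nu(f,f)-\mathcal E_2^\nu(f,f)|\le4\epsilon\,\mathcal E_1^\nu(f,f)^{1/2}\mathcal E_2^\nu(f,f)^{1/2}.$$

Section 4.1 contains the proof.

The second concerns the bias. The function $u_{\theta^\dagger}$ is a near-best approximation in the energy norm, but converting directly to squared $L^2$ error loses a factor $1/\eta$. We avoid this loss with the Aubin–Nitsche duality argument from finite element theory [BS08]. The regularity that it requires follows from (Lip) and (Eq) by Nirenberg's method of translations [Nir55], even for Metropolis chains.

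**Lemma 2.** *Under the assumptions of Section 3.1, $\|u^*-u_{\theta^\dagger}\|_2\le C\Delta$.*

Section 4.2 contains the proof.

## 4 Proofs

### 4.1 Proof of Lemma 1

Write $\|\cdot\|_{(i)}$ for the two Hilbert norms, and set

$$f_j=P_1^jf,\qquad g_j=P_2^jf,\qquad\alpha^2=\mathcal E_1^\nu(f,f),\qquad\beta^2=\mathcal E_2^\nu(f,f).$$

For $x\in[0,1]$ and $0\le j\le\nu$, we have

$$\sum_{i<\nu}(1-x)x^{2i}\le1-x^\nu,\qquad(1-x^j)^2\le1-x^\nu,\qquad\nu(1-x)x^{(\nu-1)/2}\le1-x^\nu.$$

The last inequality is the AM–GM inequality for $1,x,\dots,x^{\nu-1}$. By the spectral theorem,

$$\sum_{j<\nu}\mathcal E_1^1(f_j,f_j)\le\alpha^2,\qquad\|f_j-f\|_{(1)}\le\alpha\ \ (j\le\nu),\qquad\|f_{j+1}-f_j\|_{(1)}\le\frac\alpha\nu\ \ \Big(j\ge\frac{\nu-1}2\Big).\tag{13}$$

The same bounds hold for $(g_j)$ in the second inner product, with $\beta$ in place of $\alpha$.

Let $\mathcal D_0=\langle\cdot,\cdot\rangle_1-\langle\cdot,\cdot\rangle_2$ and $\mathcal D_1=\mathcal E_1^1-\mathcal E_2^1$. The numbers $s_j=\langle f_{\nu-j},g_j\rangle_1$ satisfy

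$$s_{j+1}-s_j=\mathcal D_1(f_{\nu-1-j},g_j)+\mathcal D_0(f_{\nu-1-j},g_{j+1}-g_j).$$

Also, $\alpha^2-\beta^2=s_\nu-s_0-\mathcal D_0(f,g_\nu-f)$. Hence

$$\alpha^2-\beta^2=\sum_{j<\nu}\mathcal D_1(f_{\nu-1-j},g_j)+\sum_{j<\nu}\mathcal D_0(f_{\nu-1-j}-f,\,g_{j+1}-g_j).$$

By Cauchy–Schwarz and (13), the first sum has absolute value at most $\epsilon\alpha\beta$.

Split the second sum at $J=\lfloor\nu/2\rfloor$. Each term with $j\ge J$ has absolute value at most $\epsilon\alpha\beta/\nu$. If $J\ge1$, summation by parts turns the terms with $j<J$ into

$$\mathcal D_0(f_{\nu-J}-f,\,g_J-f)+\sum_{j=1}^{J-1}\mathcal D_0(f_{\nu-j}-f_{\nu-1-j},\,g_j-f).$$

In this sum $\nu-1-j\ge(\nu-1)/2$, so (13) bounds the whole expression by $2\epsilon\alpha\beta$. The three contributions total at most $4\epsilon\alpha\beta$. ∎

### 4.2 Proof of Lemma 2

Let $v=u^*-u_{\theta^\dagger}$. This function has mean zero, and $\mathcal E_*(v,u_\theta)=0$ for every $\theta$. By the minimality of $\theta^\dagger$ and (Ell),

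$$[v]\le L[r]=L\sqrt{\lambda_*}\,\Delta.\tag{14}$$

The form $\mathcal E_*$ is bounded and coercive on the mean-zero subspace of $L^2$. There is therefore a mean-zero $z$ with

$$\mathcal E_*(z,f)=\int vf\qquad\text{for all }f\in L^2.$$

Taking $f=z$ gives $[z]\le L\eta^{-1/2}\|v\|_2$.

We next show that $z$ has little energy at high frequencies. By (Eq), $\mathcal E_{\tau_yu^*}(\tau_yz,f)=\int(\tau_yv)f$ for every $y\in\mathbb R^d$. Thus

$$\mathcal E_*(\tau_yz-z,f)=\int(\tau_yv-v)f+(\mathcal E_*-\mathcal E_{\tau_yu^*})(\tau_yz,f).\tag{15}$$

We have the elementary bounds

$$\sup_{k\ne0}\frac{|e^{2\pi ik\cdot y}-1|}{\sqrt{\lambda_k}}\le2+\frac{2\pi|y|}{\sqrt\eta},\qquad\|\tau_yu^*-u^*\|_\eta\le B(|y|+2\sqrt\eta).$$

Apply Parseval's identity to the first term on the right of (15), and apply (Lip) with $[\tau_yz]=[z]$ to the second. Each is at most $C(1+|y|/\sqrt\eta)\|v\|_2[f]$ in absolute value. Choosing $f=\tau_yz-z$ gives

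$$[\tau_yz-z]\le C(1+|y|/\sqrt\eta)\|v\|_2.$$

Now let $y\sim\mathcal N(0,N^{-2}I)$. For $|k|>N$,

$$\mathbb E|e^{2\pi ik\cdot y}-1|^2=2\big(1-e^{-2\pi^2|k|^2/N^2}\big)\ge1.$$

It follows that

$$[z-\Pi_Nz]^2\le\mathbb E\big([\tau_yz-z]^2\big)\le C\Big(1+\frac1{\eta N^2}\Big)\|v\|_2^2\le\frac C{\lambda_*}\|v\|_2^2.$$

Since $\Pi_Nz$ lies in the span of the features, orthogonality and (14) yield

$$\|v\|_2^2=\mathcal E_*(z-\Pi_Nz,v)\le L[z-\Pi_Nz]\,[v]\le C\|v\|_2\,\Delta.\qquad∎$$

### 4.3 Proof of Theorem 1

We begin with (11). By (Ell) and (5), $L^{-1}I\preceq A\preceq LI$. Hence $\mathrm{Tr}(A^{-1}H)\asymp\mathrm{Tr}(H)\asymp K$, and (4) gives the second claim. The first follows from Lemma 2 and the inequality $\|u^*-u_{\theta^\dagger}\|_2\ge\|r\|_2$.

To prove (10), define $\theta^\circ$ by $u_{\theta^\circ}=\Pi_Nu^*$. Condition (9) and the bound $K\ge2/\eta$ imply

$$D\sqrt R+\|r\|_\eta\le2\pi\sqrt\eta\,(\log n)^{-5},\qquad K/\eta\le n,\qquad\eta R\ge1/n.\tag{16}$$

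In particular, $\|u_{\theta^\circ}\|_\eta\le B+1$ for large $n$. By (5), $\Theta$ then contains the ball of radius $1/D$ around $\theta^\circ$.

For $\theta\in\Theta$, let $Z=F(X)-F(Y)$ with $X\sim p$ and $Y\sim P_{u_\theta}(X,\cdot)$. Define

$$b(\theta)=\mathbb EZ,\qquad\Sigma(\theta)=\mathrm{Cov}(Z),\qquad\psi(\theta)=b(\theta)+A(\theta-\theta^\dagger),\qquad\varepsilon_\theta=\|u^*-u_\theta\|_\eta.$$

The first of two auxiliary lemmas describes a single update.

**Lemma 3.** *For every $\theta\in\Theta$:*

- *(a) $\langle\theta^\circ-\theta,b(\theta)\rangle\ge c|\theta-\theta^\circ|^2-C\Delta^2$;*
- *(b) $|\psi(\theta)|\le C\varepsilon_\theta(|\theta-\theta^\circ|+\Delta)$;*
- *(c) $\mathbb E[ZZ^\top]\preceq CI$ and $\|\Sigma(\theta)-2A\|_{\rm op}\le C\varepsilon_\theta$.*

The second localizes the iterates after the burn-in period.

**Lemma 4.** *There is a constant $C_0$ such that, with $\rho=C_0(\log n)^2\sqrt R$, the event*

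$$\Omega=\{|\theta_t-\theta^\circ|\le\rho\ \text{ for all }n_0<t\le n+1\}$$

*has probability at least $1-n^{-9}$.*

These lemmas are proved in Sections 4.3.1 and 4.3.2. We first deduce (10) from them.

**Linearization.** If $\theta\in\Theta$ and $|\theta-\theta^\circ|\le\rho$, then (5), (16) and Lemma 3(b) give

$$\varepsilon_\theta\le D\rho+\|r\|_\eta\le\frac{C\sqrt\eta}{(\log n)^3},\qquad|\psi(\theta)|\le\frac{C\sqrt{\eta R}}{\log n}.\tag{17}$$

For large $n$, we have $a|Z_t|\le2a\sqrt K\le\sqrt R$ and $D(\rho+\sqrt R)\le1$. On $\Omega$, the projection in (6) is therefore inactive for $t>n_0$.

Define the martingale differences

$$\xi_t=\mathbf 1\{|\theta_t-\theta^\circ|\le\rho\}\,(Z_t-b(\theta_t)).$$

On $\Omega$, for $n_0<t\le n$,

$$\theta_{t+1}-\theta^\dagger=(I-aA)(\theta_t-\theta^\dagger)+a\xi_t+a\psi(\theta_t).$$

Put $n'=n-2n_0$. Unrolling this recursion from time $n_0+1$ and averaging gives $\bar\theta-\theta^\dagger=M+\zeta$ on $\Omega$, where

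$$M=\sum_{j=n_0+1}^n\Gamma_j\xi_j,\qquad\Gamma_j=\frac a{n'}\sum_{t=\max\{j,2n_0+1\}}^n(I-aA)^{t-j},$$

and $\zeta$ collects the initial condition and the terms $\psi(\theta_j)$.

For large $n$ we have $0\preceq I-aA\preceq(1-a/L)I$. Also $an_0\ge(\log n)^2$, and $|\theta^\dagger|\le L^2[u^*]\le C$. By (16) and (17), on $\Omega$,

$$|\zeta|\le Ce^{-(\log n)^2/L}+L\max_{n_0<j\le n}|\psi(\theta_j)|\le\frac{C\sqrt{\eta R}}{\log n},\qquad\text{so}\qquad\|u_\zeta\|_2\le\frac{C\sqrt R}{\log n}.\tag{18}$$

**The martingale term.** The vector $M$ is defined on the whole probability space and has mean zero. Lemma 3(c), Lemma 4 and (17) show that, for $j>n_0$,

$$\Big(1-\frac C{\log n}\Big)2A\preceq\mathbb E[\xi_j\xi_j^\top]\preceq\Big(1+\frac C{\log n}\Big)2A.$$

Each $\Gamma_j$ is a polynomial in $A$ and satisfies $0\preceq\Gamma_j\preceq A^{-1}/n'$. For $2n_0<j\le n-n_0$, we also have

$$\Gamma_j=\frac{A^{-1}}{n'}\big(I-(I-aA)^{n-j+1}\big)\succeq\Big(1-\frac1n\Big)\frac{A^{-1}}{n'}.$$

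The increments $\xi_j$ are orthogonal, and $n_0/n=O(1/\log n)$. Summing $\Gamma_j\mathbb E[\xi_j\xi_j^\top]\Gamma_j$ over $j$ therefore gives

$$\Big(1-\frac C{\log n}\Big)\frac{2A^{-1}}n\preceq\mathbb E[MM^\top]\preceq\Big(1+\frac C{\log n}\Big)\frac{2A^{-1}}n.$$

Let $v=u^*-u_{\theta^\dagger}$ and $Q=\mathrm{Var}_p(v-u_M)$. Since $\mathbb EM=0$, the cross term vanishes in expectation, and

$$\mathbb EQ=\mathrm{Var}_p(v)+\frac{2\,\mathrm{Tr}(A^{-1}H)}n+O\Big(\frac R{\log n}\Big).\tag{19}$$

By (11), $\mathbb EQ\le CR$.

**From variance to risk.** On $\Omega$, we have $u^*-u_{\bar\theta}=v-u_M-u_\zeta$, so (18) gives

$$|\mathrm{Var}_p(u^*-u_{\bar\theta})-Q|\le\frac{C(\sqrt{QR}+R)}{\log n}.$$

On the same event $|\bar\theta-\theta^\circ|\le\rho$, so (17) applies to $\bar\theta$. Combining these facts with (3),

$$\big|\mathrm{KL}(p\|p_{\bar\theta})-\tfrac12Q\big|\le\frac{C(Q+R)}{\log n}\qquad\text{on }\Omega.$$

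Off $\Omega$, the divergence is at most $C$ because $\bar\theta\in\Theta$. Moreover, $|\xi_j|\le4\sqrt K$ gives $|M|\le C\sqrt K$, and hence $Q\le C(\Delta^2+K/\eta)\le C(R+n)$. The complement of $\Omega$ thus contributes at most $C(R+n)n^{-9}\le CR/\log n$. Taking expectations and using (19) proves (10). ∎

#### 4.3.1 Proof of Lemma 3

Write $\mathcal E_\theta=\mathcal E_{u_\theta}$ and $\ell=\log(p/p_\theta)$. Up to an additive constant, $\ell$ equals $u^*-u_\theta=r+u_{\theta^\circ-\theta}$. Therefore

$$\|\ell\|_\infty\le2\varepsilon_\theta\le C,\qquad[\ell]^2=|\theta-\theta^\circ|^2+[r]^2,\qquad[\ell]\le\varepsilon_\theta,\qquad[r]\le\Delta.$$

Since $p=e^\ell p_\theta$, every $w\in\mathbb R^m$ satisfies

$$\langle w,b(\theta)\rangle=\int p\,(I-P_{u_\theta})u_w=\mathcal E_\theta(e^\ell,u_w).\tag{20}$$

On the range of $\ell$, the derivative of $e^x$ lies in $[c,C]$, and the derivative of $e^x-x$ is at most $C\varepsilon_\theta$ in absolute value. The integral formula (7) and (Ell) then give

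$$\mathcal E_\theta(e^\ell,\ell)\ge c[\ell]^2,\qquad\mathcal E_\theta(e^\ell,e^\ell)\le C[\ell]^2,\qquad\mathcal E_\theta(e^\ell-\ell,e^\ell-\ell)\le C\varepsilon_\theta^2[\ell]^2.\tag{21}$$

**(a)** By (20), (21) and Cauchy–Schwarz,

$$\langle\theta^\circ-\theta,b(\theta)\rangle=\mathcal E_\theta(e^\ell,\ell-r)\ge c[\ell]^2-C[\ell][r].$$

Young's inequality gives the claim.

**(b)** The definition of $\theta^\dagger$ gives $\mathcal E_*(\ell,u_w)=\langle w,A(\theta^\dagger-\theta)\rangle$. Hence

$$\langle w,\psi(\theta)\rangle=\mathcal E_\theta(e^\ell-\ell,u_w)+(\mathcal E_\theta-\mathcal E_*)(\ell,u_w).$$

By (21) and (Lip), each term is at most $C\varepsilon_\theta[\ell]|w|$ in absolute value.

**(c)** Changing the law of $X$ from $p$ to $p_\theta$ shows that $\mathbb E\langle w,Z\rangle^2$ lies within a factor $e^{\pm\|\ell\|_\infty}$ of $2\mathcal E_\theta(u_w,u_w)$. With (Ell) and (Lip), this gives

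$$\mathbb E[ZZ^\top]\preceq CI,\qquad\|\mathbb E[ZZ^\top]-2A\|_{\rm op}\le C\varepsilon_\theta.$$

Finally, (20) and (21) imply $|b(\theta)|^2\le C[\ell]^2\le C\varepsilon_\theta$. Subtracting $b(\theta)b(\theta)^\top$ proves the covariance bound. ∎

#### 4.3.2 Proof of Lemma 4

Let $V_t=|\theta_t-\theta^\circ|^2$ and $U_t=\langle\theta^\circ-\theta_t,Z_t\rangle$. Write $\mathbb E_t$ for expectation given the history before $(X_t,Y_t)$ is drawn. Since $\theta^\circ\in\Theta$ and the projection is nonexpansive,

$$V_{t+1}\le V_t-2aU_t+4a^2K.$$

Both $u_{\theta^\circ}$ and $u_{\theta_t}$ belong to $\mathcal U$, so $|U_t|\le4(B+2)$. Lemma 3 gives constants $c_1,C_1$ with

$$\mathbb E_tU_t\ge c_1V_t-C_1\Delta^2,\qquad\mathbb E_tU_t^2\le C_1V_t.$$

Set $\kappa=\min\{1/(8(B+2)),\,c_1/(4C_1)\}$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ yields

$$\mathbb E_te^{-2\kappa U_t}\le\exp(-\kappa c_1V_t+2\kappa C_1\Delta^2).$$

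Consequently,

$$\mathbb E_te^{\kappa V_{t+1}/a}\le\exp\big\{(1-c_1a)\kappa V_t/a+C(aK+\Delta^2)\big\}.$$

Let $\Phi_t=\log\mathbb Ee^{\kappa V_t/a}$. For large $n$ we have $c_1a<1$, and Jensen's inequality gives

$$\Phi_{t+1}\le(1-c_1a)\Phi_t+C(aK+\Delta^2).$$

Since $V_1\le B^2$ and $(1-c_1a)^{n_0}\le e^{-c_1(\log n)^2}\le a$, we obtain $\Phi_t\le C(aK+\Delta^2)/a$ for all $t>n_0$. By Markov's inequality, for each such $t$,

$$V_t\le C(aK+\Delta^2)+\frac{10a\log n}\kappa\le C(\log n)^4R$$

with probability at least $1-n^{-10}$. A union bound over $t$ finishes the proof. ∎

## 5 Discussion

Contrastive divergence can estimate a smooth density at the minimax rate with runs whose duration tends to zero. The cost of stopping early is a variance term of order $g_d(N)/(n\eta)$, and comparing it with $N^d/n$ gives the threshold. For $d\ge3$, the chain only needs to travel one wavelength of the finest feature.

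The results have limits, which point to further questions.

- The lower bound concerns the estimator (6) at admissible pairs $(N,\eta)$. It is not an information-theoretic obstruction. Several chains per observation, repeated passes or control variates can reduce the simulation noise, and we have not determined the thresholds for those variants.
- The dimension is fixed, and our constants can grow rapidly with $B$. The results explain the statistical behavior of CD. They do not give a polynomial sample size guarantee for high-dimensional multimodal targets.
- We use linear features on a torus and samplers that are exactly reversible. Unadjusted Langevin steps introduce a further bias. Neural parameterizations lose the linear structure behind Lemma 3(a).

## References

[BS91] A. R. Barron and C.-H. Sheu. Approximation of density functions by sequences of exponential families. *Annals of Statistics*, 19, 1991.

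[BS08] S. C. Brenner and L. R. Scott. *The Mathematical Theory of Finite Element Methods*. Springer, third edition, 2008.

[CH05] M. Á. Carreira-Perpiñán and G. E. Hinton. On contrastive divergence learning. *AISTATS*, 2005.

[GHG24] P. Glaser, K. H. Huang and A. Gretton. Near-optimality of contrastive divergence algorithms. *NeurIPS*, 2024. arXiv:2510.13438.

[Hin02] G. E. Hinton. Training products of experts by minimizing contrastive divergence. *Neural Computation*, 14, 2002.

[Hyv07] A. Hyvärinen. Connections between score matching, contrastive divergence, and pseudolikelihood for continuous-valued variables. *IEEE Transactions on Neural Networks*, 18, 2007.

[JWJW18] B. Jiang, T.-Y. Wu, Y. Jin and W. H. Wong. Convergence of contrastive divergence algorithm in exponential family. *Annals of Statistics*, 46, 2018.

[KHR23] F. Koehler, A. Heckett and A. Risteski. Statistical efficiency of score matching: the view from isoperimetry. *ICLR*, 2023.

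[Mac01] D. J. C. MacKay. Failures of the one-step learning algorithm. Technical note, 2001.

[Mou25] W. Mou. Statistical guarantees for continuous-time policy evaluation: blessing of ellipticity and new tradeoffs. arXiv preprint, 2025.

[MZ24] W. Mou and Y. Zhu. On Bellman equations for continuous-time policy evaluation I: discretization and approximation. arXiv:2407.05966, 2024.

[Nir55] L. Nirenberg. Remarks on strongly elliptic partial differential equations. *Communications on Pure and Applied Mathematics*, 8, 1955.

[Oll18] Y. Ollivier. Approximate temporal difference learning is a gradient descent for reversible policies. arXiv:1805.00869, 2018.

[PJ92] B. T. Polyak and A. B. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM Journal on Control and Optimization*, 30, 1992.

[RT96] G. O. Roberts and R. L. Tweedie. Exponential convergence of Langevin distributions and their discrete approximations. *Bernoulli*, 2, 1996.

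[SFG+17] B. Sriperumbudur, K. Fukumizu, A. Gretton, A. Hyvärinen and R. Kumar. Density estimation in infinite dimensional exponential families. *Journal of Machine Learning Research*, 18, 2017.

[ST10] I. Sutskever and T. Tieleman. On the convergence properties of contrastive divergence. *AISTATS*, 2010.

[Tsy09] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

## Appendix A: Proof of Proposition 1

All three samplers are reversible and commute with translations, which gives (Eq). It remains to check (Ell) and (Lip). Constants in this appendix depend only on $d$ and $B$. We use throughout that $|\log(p_u/p_{u'})|\le2\|u-u'\|_\infty$.

**One MALA step.** Let $0<h\le\eta$, and let $\phi_h$ be the density of $\mathcal N(0,2hI)$. Then $p_u(x)q_u(x,w)=j_u(x,w)\phi_h(w)$, where

$$j_u(x,w)=p_u(x)\exp\big(\tfrac12w\cdot\nabla u(x)-\tfrac h4|\nabla u(x)|^2\big).$$

With $J_u(x,w)=\min\{j_u(x,w),j_u(x+w,-w)\}$, the Dirichlet form of one step of size $h$ is

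$$\mathcal E_{u,h}(f,f)=\tfrac12\iint(f(x+w)-f(x))^2J_u(x,w)\,\phi_h(w)\,dw\,dx.$$

Put $\chi(w)=1+|w|/\sqrt h$. For $u,u'\in\mathcal U$, the inequality $h\le\eta$ implies

$$|\log j_u|\le C\chi,\qquad|\log j_u-\log j_{u'}|\le C\chi\,\|u-u'\|_\eta.$$

Taking a minimum preserves both bounds. Therefore

$$e^{-C\chi}\le J_u\le e^{C\chi},\qquad|J_u-J_{u'}|\le e^{C\chi}\|u-u'\|_\eta.$$

The Gaussian densities satisfy $e^{C\chi}\phi_h\le C'\phi_{2h}$ and $e^{-C\chi}\phi_h\ge c'\phi_{h/2}$. By Parseval's identity,

$$\tfrac12\iint(f(x+w)-f(x))^2\phi_t(w)\,dw\,dx=\sum_k\big(1-e^{-4\pi^2t|k|^2}\big)|\hat f_k|^2.$$

Applying this with $t=2h$ and $t=h/2$ gives

$$\mathcal E_{u,h}(f,f)\asymp\sum_k\min\{1,h|k|^2\}|\hat f_k|^2,\qquad|\mathcal E_{u,h}(f,f)-\mathcal E_{u',h}(f,f)|\le C\|u-u'\|_\eta\,\mathcal E_{u,h}(f,f).\tag{22}$$

The choice $h=\eta$ proves the proposition for (S1).

**Several steps.** Take $h=\eta/\nu$. A lazy step has spectrum in $[0,1]$ and Dirichlet form $\mathcal E_{u,h}/2$. By (22), the bound on $p_u/p_{u'}$ and polarization, Lemma 1 applies to the lazy steps on $L^2(p_u)$ and $L^2(p_{u'})$, with $\epsilon=C\|u-u'\|_\eta$. The forms of the full runs thus satisfy

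$$|\mathcal E_u(f,f)-\mathcal E_{u'}(f,f)|\le C\|u-u'\|_\eta\,\mathcal E_u(f,f)^{1/2}\mathcal E_{u'}(f,f)^{1/2}.\tag{23}$$

Taking $u'=0$ shows that $\mathcal E_u(f,f)\asymp\mathcal E_0(f,f)$.

At $u=0$, a lazy step is the Fourier multiplier $x_k=(1+e^{-4\pi^2h|k|^2})/2$, and

$$1-x_k^\nu\asymp\min\{1,\nu(1-x_k)\}\asymp\lambda_k.$$

This proves (Ell) for (S2). Substituting (Ell) into (23) proves (Lip).

**The diffusion.** Let $\mathcal L_u$ be the self-adjoint Langevin generator on $L^2(p_u)$, whose Dirichlet form is $\int|\nabla f|^2p_u$. The resolvent $G_u=(I-h\mathcal L_u)^{-1}$ has spectrum in $[0,1]$. By the spectral theorem,

$$\langle f,(I-G_u)f\rangle_{L^2(p_u)}=\min_{g\in H^1}\int\big\{(f-g)^2+h|\nabla g|^2\big\}\,p_u.$$

Replacing $u$ by $u'$ changes this quantity by a factor between $e^{-2\|u-u'\|_\infty}$ and $e^{2\|u-u'\|_\infty}$. Hence Lemma 1 applies to $G_u$ and $G_{u'}$ with $\epsilon=C\|u-u'\|_\eta$.

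Take $h=\eta/\nu$ and let $\nu\to\infty$. Then $G_u^\nu\to e^{\eta\mathcal L_u}$ strongly, so (23) holds for (S3). At $u=0$, the form has multiplier $1-e^{-4\pi^2\eta|k|^2}\asymp\lambda_k$. Conditions (Ell) and (Lip) follow as before. ∎

## Appendix B: Proof of Corollary 1

Constants here depend on $(d,s,S)$. Put $R_s=N^{-2s}+K/n$.

**Part 1.** Since $s>d/2+1$, Cauchy–Schwarz applied to the Fourier series shows that $\mathcal W$ is bounded in $C^1$. It also gives, for $u^*\in\mathcal W$,

$$\|r\|_\infty\le CN^{d/2-s},\qquad\|\nabla r\|_\infty\le CN^{d/2+1-s}.$$

By (8), $\Delta\le CN^{-s}$, so $R\le CR_s$. Because $K\ge cN^d$, the left side of (9) is at most $C(\eta^{-1/2}+N)\sqrt{KR_s}$. Thus (12) implies (9) for large $n$, uniformly over $\mathcal W$. Theorem 1 then bounds the risk by $CR_s$.

For the reverse inequality, take $u^*=S(N+1)^{-s}\varphi_k$ with $k=(N+1,0,\dots,0)$. Then $\|r\|_2^2\asymp N^{-2s}$. By (10) and (11), the risk is at least $cR_s-CR_s/\log n$. Together with (4), this proves Part 1.

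**Part 2.** For $N=N_n$ and $\eta\ge\eta_n$, we have $\eta^{-1}\le N_n^2$, $K\asymp N_n^d$ and $R_s\asymp N_n^{-2s}$. The left side of (12) is therefore $O(N_n^{d+2-2s})=O(n^{-4\gamma})$. The pair is admissible, and Part 1 gives the stated rate.

The minimax lower bound is the standard Fano argument [Tsy09, Chapter 2]. For a small constant $c_0$ and sign vectors $\sigma$, the functions

$$u_\sigma=c_0N_n^{-s-d/2}\sum_{0<|k|\le N_n}\sigma_k\varphi_k$$

belong to $\mathcal W$. The Varshamov–Gilbert bound gives $e^{cN_n^d}$ of them with pairwise squared $L^2$ distances of order $c_0^2N_n^{-2s}$. These functions have mean zero and are uniformly bounded. The squared Hellinger distances and the KL divergences between the corresponding densities therefore have the same order.

The KL divergences between the $n$-fold products are at most $Cc_0^2N_n^d$. For small $c_0$, Fano's inequality bounds the worst-case squared Hellinger risk of any estimator below by a constant multiple of $N_n^{-2s}$. The KL risk dominates the squared Hellinger risk.

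**Part 3.** Suppose that the worst-case risk is $O(N_n^{-2s})$ along a subsequence of admissible pairs. The first two terms in Part 1 force $N\asymp N_n$. The third then gives $g_d(N_n)/\eta=O(N_n^d)$, that is, $\eta_n/\eta=O(1)$. This contradicts $\eta/\eta_n\to0$.

Finally, let $N=N_n$ and $\eta\ge n^{-\gamma}\eta_n$. Each of the three factors in (12) exceeds its bound from Part 2 by at most a factor $Cn^\gamma$. Their product is $O(n^{-\gamma})$, so the pair is admissible for large $n$. ∎
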